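# Shuffled Relatives of the Gumbel Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding independent Gumbel noise to the unary potentials of a discrete model and solving for the best configuration gives upper bounds $\mathcal U(\alpha)$ on the log partition function. We show that these are the case $m=1$ of a family $\mathcal U_m(\alpha)$, in which the noise of each variable is shuffled among $m$ copies of the model. For every $\alpha\ge-1/2$, two copies give a strictly tighter bound on every model whose variables are not independent. We also prove that the noise may be correlated across variables in any way, provided its total correlation is added to the bound. On weakly coupled pairwise models, an explicit correlated noise reduces the error from second to third order in the coupling, uniformly in the model size, with one MAP call per sample. On Ising grids of any fixed coupling strength, a black-box swapping algorithm lowers the Gumbel bound by an amount linear in the number of variables.

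## 1. Introduction

A potential $\phi:\mathcal X\to[-\infty,\infty)$ on a finite space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ defines the Gibbs distribution $p(x)=e^{\phi(x)}/Z$. We study upper bounds on its partition function $Z>0$. Such bounds serve as surrogates in likelihood training and determine the running time of rejection samplers.

*Perturb-and-MAP* methods obtain them from a solver for the maximum a posteriori (MAP) problem. Perturbations of unary potentials are especially useful, since solvers such as graph cuts remain applicable. Let $c$ be Euler's constant, let the $\gamma_i(a)$ be independent Gumbel variables of mean zero and scale one, and put
$$U=U(\gamma):=\max_{x\in\mathcal X}\Big\{\phi(x)+\sum_{i=1}^n\gamma_i(x_i)\Big\}.$$
Hazan and Jaakkola (2012) proved $\ln Z\le\mathcal U(0):=\mathbb E U$. Balog, Tripuraneni, Ghahramani and Weller (2017, Proposition 4) extended this to the Fréchet ($-1<\alpha<0$) and Weibull ($\alpha>0$) bounds
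$$\ln Z\le\mathcal U(\alpha):=nc_\alpha-\frac1\alpha\ln\mathbb E e^{-\alpha U},\qquad c_\alpha:=\frac{\ln\Gamma(1+\alpha)}{\alpha}+c,\quad c_0:=0.\tag{1}$$

These bounds are exact when the variables are independent. Otherwise the solver can exploit chance agreements between the perturbations of interacting variables. We show how much of this advantage can safely be taken away. The paper makes three contributions:

1. An inequality comparing two exponential races run on the same randomness (Section 2).
2. Upper bounds that strictly improve (1), with a clamping lemma, sequential samplers and a version for correlated perturbations (Section 3).
3. Estimates of the improvement attainable with polynomially many MAP calls, at both weak and arbitrary coupling (Section 4).

**Background and related work.** Perturb-and-MAP for discrete models is due to Papandreou and Yuille (2011). For counting subsets of the Boolean cube, Barvinok and Samorodnitsky (2007) had already obtained $\mathcal U(0)$ using logistic weights, and had shown these to be optimal among symmetric i.i.d. weights in a worst-case sense. Hazan, Maji and Jaakkola (2013) turned $\mathcal U(0)$ into a sequential sampler. The closest work to ours is Balog et al. (2017), whose scheme of induction through a clamping lemma we retain.

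Shpakova and Bach (2016) showed that $\mathcal U(0)$ is at least as tight as the L-Field bound. Kuck, Sabharwal and Ermon (2018) derived bounds from Rademacher perturbations. All of these bounds perturb the variables independently. For log-supermodular models, Liu and Yin (2026) approximate $Z$ in subexponential time by a different route, through variational lower estimates.

Our approach was suggested by the symmetrized Talagrand inequality of Fathi (2018), a form of the functional Santaló inequality, in which a centring condition improves a Gaussian transport inequality. We were guided by the inductive proof of Lehec (2009) and the time-reversal proof of Courtade, Fathi and Mikulincer (2024). Here, keeping each variable's own noise fixed plays the role of centring. None of these Gaussian results is used in the proofs.

## 2. Two Races on the Same Clocks

This section recalls the exponential clock construction and states the one-variable inequality behind the new bounds.

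**Notation.** We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. For a random variable $X$ under a law $P$, let
$$\langle X\rangle_\theta:=-\tfrac1\theta\ln\mathbb E e^{-\theta X},\qquad\langle X\rangle_0:=\mathbb EX.$$
A superscript indicates the variable or law being averaged over. Thus $\mathcal U(\alpha)=nc_\alpha+\langle U\rangle_\alpha$, and a single Gumbel variable $G$ has $\langle G\rangle_\alpha=-c_\alpha$. We use three standard facts.

- **(M) Monotonicity.** $\langle X\rangle_\theta$ is nonincreasing in $\theta$. Where finite, it is strictly decreasing unless $X$ is constant.
- **(T) Tilting.** $\langle F+X\rangle_\theta=\langle F\rangle_\theta+\langle X\rangle_\theta^{\tilde P}$, where $\tilde P\propto e^{-\theta F}P$.
- **(V) Variational principle.** For $\theta>0$ and any law $\rho$, $\langle X\rangle_\theta\le\mathbb E_\rho X+\mathrm{KL}(\rho\|P)/\theta$. For $\theta<0$ the inequality is reversed.

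### 2.1 The Gumbel Trick

A vector of independent Gumbels can be written as $g(a)=-\ln E_a-c$, with $E_a\sim\mathrm{Exp}(1)$. Given a positive probability vector $w$, let clock $a$ ring at time $E_a/w_a$. Denote the first clock by $y$ and its time by $T$. By memorylessness,
$$g(a)=-c-\ln\big(w_aT+\mathbf 1[a\ne y]\,E'_a\big),\tag{2}$$
where $y\sim w$, $T\sim\mathrm{Exp}(1)$ and the $E'_a\sim\mathrm{Exp}(1)$ are independent. In particular,
$$G_w(g):=\max_a\{\ln w_a+g(a)\}=-\ln T-c$$
is a mean-zero Gumbel variable, and the maximum is attained at $y$.

For $\lambda>0$, let $\mu_{w,\lambda}$ be the law of $g$ reweighted by $e^{-(\lambda-1)G_w}$ and normalized. It is described by (2) with $T\sim\mathrm{Gamma}(\lambda,1)$.

### 2.2 Comparing Races

**Lemma 1.** *Let $w,r$ be positive probability vectors, let $\lambda>0$, and let $g\sim\mu_{w,\lambda}$. Then*
$$\mathbb E\,e^{\lambda(G_w-G_r)}\le1+\lambda\,\mathrm{KL}(w\|r).$$
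*Consequently, for every real vector $v$,*
$$\big\langle\max_a\{v_a+g(a)\}-G_w(g)\big\rangle_\lambda\ \ge\ \sum_aw_av_a+H(w).\tag{3}$$

The proof in Appendix A conditions on the winner of one race, as in Maddison, Tarlow and Minka (2014) and Li and Anantharam (2021). With $\lambda=1+\alpha$, the law is tilted with exponent $\alpha$, yet (3) holds with the larger exponent $1+\alpha$. The new bounds exploit this difference.

## 3. Low-rank Perturbations

**Definition 2.** Let $\gamma^1,\dots,\gamma^m$ be independent copies of $\gamma=(\gamma_1,\dots,\gamma_n)$. A *shuffle* is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of permutations of $\{1,\dots,m\}$. Its *total MAP value* is
$$S(\pi):=\sum_{k=1}^mU\big(\gamma_1^{\pi_1(k)},\dots,\gamma_n^{\pi_n(k)}\big).$$

Evaluating $S(\pi)$ takes $m$ ordinary MAP calls. Averages over $\pi$ are uniform unless stated otherwise. Full proofs for this section are in Appendix B.

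### 3.1 Upper Bounds on the Partition Function

For $\alpha>-1$, define
$$\mathcal U_m(\alpha):=nc_\alpha+\frac1m\Big\langle\,\langle S\rangle^{\pi}_{1+\alpha}\Big\rangle^{\gamma}_{\alpha}.$$
For $\alpha\neq0$ this reads
$$\mathcal U_m(\alpha)=nc_\alpha-\frac1{m\alpha}\ln\mathbb E_\gamma\Big[\big(\mathbb E_\pi e^{-(1+\alpha)S(\pi)}\big)^{\alpha/(1+\alpha)}\Big],$$
so $\mathcal U_1(\alpha)=\mathcal U(\alpha)$. The following is our main result.

**Theorem 3.** *Let $m\ge1$ and $\alpha>-1$ satisfy $\alpha\ge-1/m$. For every potential $\phi$,*
$$\ln Z\ \le\ \mathcal U_m(\alpha)\ \le\ \mathcal U(\alpha).$$
*For $m\ge2$, the second inequality is strict unless $p$ is a product distribution.*

*Proof (sketch).* The first inequality follows by induction from Lemma 4 below, and the second from (M). ∎

The variance of $e^{-\alpha U}$ is finite exactly when $\alpha>-1/2$. Hence $m=2$ already improves every bound in (1) whose expectation has a finite-variance sample average. Theorem 8 will show that the condition $\alpha\ge-1/m$ is necessary.

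The average over shuffles need not be computed exactly. By (V), every distribution $\rho$ on shuffles, even one chosen after seeing the noise, satisfies
$$\langle S\rangle^\pi_{1+\alpha}\le\mathbb E_{\pi\sim\rho}\Big[S(\pi)+\frac{\ln\big((m!)^n\rho(\pi)\big)}{1+\alpha}\Big].\tag{4}$$
Any search for good shuffles with known output probabilities therefore gives a valid upper bound.

### 3.2 Clamping

Write $\mathcal U_m(\alpha\mid x_{\le j})$ for the bound of the $(n-j)$-variable model obtained by fixing $x_1,\dots,x_j$. It equals $\phi(x)$ when $j=n$, and is $-\infty$ when the fixed values are infeasible.

**Lemma 4 (Clamping Lemma).** *Under the conditions of Theorem 3,*
$$\sum_{x_j\in\mathcal X_j}\exp\mathcal U_m(\alpha\mid x_{\le j})\le\exp\mathcal U_m(\alpha\mid x_{<j}).$$

Shuffling can thus be combined with clamping, which never loosens the bound.

### 3.3 Sequential Sampling

Lemma 4 is what the sampler of Hazan et al. (2013) requires. For $j=1,\dots,n$, choose $x_j$ with probability
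$$\exp\{\mathcal U_m(\alpha\mid x_{\le j})-\mathcal U_m(\alpha\mid x_{<j})\},$$
and restart with the remaining probability. One pass returns $x$ with probability $e^{\phi(x)-\mathcal U_m(\alpha)}$. The output therefore has law $p$, and the expected number of passes is $e^{\mathcal U_m(\alpha)}/Z$. For $m\ge2$ and non-product $p$, this is strictly smaller than for the sampler of Balog et al. with the same $\alpha$. Like theirs, the sampler assumes exact values of the bounds.

### 3.4 Correlated Perturbations

Let $\mu$ be the law of the independent perturbations. A *Gumbel coupling* is any law $\nu$ of $(\gamma_1,\dots,\gamma_n)$ under which each vector $\gamma_i$ has the same marginal as under $\mu$. Its total correlation is $\mathrm{KL}(\nu\|\mu)$.

**Theorem 5.** *For every potential $\phi$ and every Gumbel coupling $\nu$,*
$$\ln Z\le\mathcal C(\nu):=\mathbb E_\nu U+\mathrm{KL}(\nu\|\mu).$$
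*The coefficient $1$ of the total correlation cannot be reduced.*

The choice $\nu=\mu$ recovers $\mathcal U(0)$. Other choices can change the order of the error.

**Example 6.** On $\{\pm1\}^n$, let $\phi$ be $0$ at the two constant configurations and $-\infty$ elsewhere. Then $\ln Z=\ln2$ and $\mathcal U(0)\sim\sqrt{\pi n/6}$, whereas some Gumbel coupling has $\mathcal C(\nu)\le\frac12+\frac32\ln(2n)$.

## 4. Comparing Bounds

We first determine what independent perturbations can achieve, and then measure the gain over them. Proofs are in Appendices C–E.

### 4.1 Independent Perturbations

**Proposition 7.**

*(a) $\mathcal U(\alpha)$ is nondecreasing in $\alpha$, and $\operatorname{var}U\le n\pi^2/6$. For $\alpha\ge-1/(2\sqrt n)$, we have $\mathcal U(\alpha)\ge\mathcal U(0)-0.6\sqrt n$.*

*(b) Suppose independent integrable vectors $\xi_1,\dots,\xi_n$ satisfy $\mathbb EU(\xi)\ge\ln Z$ for every $\phi$ on $\mathcal X$. Then $\mathbb EU(\xi)\ge\mathcal U(0)$ for every $\phi$.*

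Both parts follow from standard arguments. Balog et al. observed the variance inequality empirically, and guaranteed well-behaved estimation for $\alpha>-1/(2\sqrt n)$. Part (b), a variant of the optimality theorem of Barvinok and Samorodnitsky, explains why Theorem 5 needs dependence.

### 4.2 Weak Coupling

Up to an additive constant, every finite pairwise potential can be written as
$$\phi(x)=\sum_i\ln q_i(x_i)+\psi(x),\qquad\psi(x)=\sum_{i<j}\psi_{ij}(x_i,x_j).\tag{5}$$
Here the $q_i$ are positive probability vectors, and $\psi_{ij}$ has mean zero in each argument separately, under $q_i$ and $q_j$ respectively. To obtain this form, take $q$ to be a naive mean-field fixed point and centre the pairwise terms. Set $\psi_{ji}(b,a)=\psi_{ij}(a,b)$ and
$$\delta:=\max_i\sum_{j\ne i}\|\psi_{ij}\|_\infty,\qquad Q:=\sum_{i<j}\mathbb E_{q_i\otimes q_j}\psi_{ij}^2 .$$

For $\delta\le1/2$, define a law $\nu^*$ as follows. Draw $y_1,\dots,y_n$ in turn with
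$$\mathbb P(y_i=a\mid y_{<i})=q_i(a)\Big(1-\sum_{j<i}\psi_{ij}(a,y_j)\Big).$$
Then, independently for each $i$, draw $\gamma_i$ from (2) with $w=q_i$ and winner $y_i$. This noise is correlated *against* the model's interactions. One MAP call gives the unbiased estimate $U+\sum_i\ln\big(1-\sum_{j<i}\psi_{ij}(y_i,y_j)\big)$ of $\mathcal C(\nu^*)$.

**Theorem 8.** *There is a universal constant $C$ such that the following hold for every model (5) with $\delta\le1/2$ and every $\alpha>-1$.*

*(a) $\mathcal U(\alpha)-\ln Z\ge\frac12\min(1,1+\alpha)\,Q-Cn\delta^3$.*

*(b) $\nu^*$ is a Gumbel coupling, and $0\le\mathcal C(\nu^*)-\ln Z\le Cn\delta^3$.*

*(c) For every $m\ge1$, with an implied constant depending only on $n,m,\alpha$,*
$$\mathcal U_m(\alpha)-\ln Z=\tfrac12\big(\alpha+\tfrac1m\big)Q+O(\delta^3).$$

Scale a fixed nonzero $\psi$ by $t\to0$. Each bound in (1) then has error of order $t^2$, whereas $\mathcal C(\nu^*)$ and $\mathcal U_2(-1/2)$ have error $O(t^3)$. Part (c) also shows that $\mathcal U_m(\alpha)$ falls below $\ln Z$ for small $t$ when $\alpha<-1/m$.

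### 4.3 Arbitrary Coupling

For $m=2$, a shuffle is a vector $s\in\{\pm1\}^n$, where $s_j=-1$ exchanges $\gamma_j^1$ and $\gamma_j^2$. The following algorithm applies (4) at $\alpha=0$. It accesses the model only through $4nK+2$ MAP values.

> **Algorithm 1: Swap estimator**
>
> **Input:** a MAP solver and an integer $K\ge1$.
>
> 1. Draw $\gamma^1,\gamma^2$.
> 2. For $j=1,\dots,n$:
>    - Let $\hat\Delta_j$ be the average of $\frac12[S(s_{<j},1,s')-S(s_{<j},-1,s')]$ over $K$ fresh uniform draws of $s'\in\{\pm1\}^{n-j}$.
>    - Draw $s_j\in\{\pm1\}$ with probability $e^{-s_j\hat\Delta_j}/(2\cosh\hat\Delta_j)$.
> 3. Return $\hat{\mathcal U}=\frac12\big[S(s)-\sum_j(s_j\hat\Delta_j+\ln\cosh\hat\Delta_j)\big]$.

Let $\kappa=\max_i|\mathcal X_i|$. For finite $\phi$, measure the interaction of variables $j$ and $j+1$ by
$$\eta_j:=\tfrac12\max\big|\phi(a,b,z)+\phi(a',b',z)-\phi(a,b',z)-\phi(a',b,z)\big|,$$
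where $a,a'\in\mathcal X_j$, $b,b'\in\mathcal X_{j+1}$, and $z$ assigns the other variables.

**Theorem 9.**

*(a) For every model, $\mathbb E\hat{\mathcal U}\ge\ln Z$, and $\hat{\mathcal U}$ has standard deviation $O(n\ln2\kappa)$. For $0<\varepsilon\le n\pi^2/6$, the average of $N$ independent runs is below $\ln Z-\varepsilon$ with probability at most $\exp(-6N\varepsilon^2/(\pi^2n))$.*

*(b) Let $\phi$ be a sum of finite clique potentials on a graph of maximum degree $d$. Suppose that changing one variable changes $\phi$ by at most $\omega$. Then*
$$\mathbb E\hat{\mathcal U}\le\mathcal U(0)-\frac{(\kappa e^{\omega})^{-4d}}{20}\sum_{j<n,\ j\text{ odd}}\min(1,\eta_j^2)+\frac{n(1+\ln2\kappa)}{\sqrt K}.$$

For example, take attractive or mixed Ising grids with bounded fields and with $|J_{ij}|$ in a fixed interval $[J_0,J_1]$, where $J_0>0$. Order the variables along a path through the grid, so that $\eta_j\ge2J_0$. A sufficiently large constant $K$ then gives $\mathbb E\hat{\mathcal U}\le\mathcal U(0)-\Omega(n)$ with $O(n)$ MAP calls per run. By Proposition 7, tuning $\alpha$ over $\alpha\ge-1/(2\sqrt n)$ gains at most $0.6\sqrt n$.

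## 5. Discussion

The Gumbel, Fréchet and Weibull bounds weight the ways of combining different variables' noise with the exponent $\alpha$. We have shown that the exponent $1+\alpha$ is valid for all models precisely when $\alpha\ge-1/m$. At the endpoint, it removes the leading error on weakly coupled pairwise models.

Independent perturbations retain some advantages. They need neither a search over shuffles nor a mean-field solution. Bounding the maximum by a sum also gives $\mathcal U(-\beta)\le\beta^{-1}\ln\sum_xe^{\beta\phi(x)}$ for $0<\beta<1$. Thus (1) becomes exact as $\alpha\to-1$, within the infinite-variance range, and no inexact bound can dominate the whole family. For $\alpha\ne0$, shuffling does not remove the difficulty of estimating an exponential moment.

The constant in Theorem 9(b) is very small, and we have run no experiments, so the practical gain at strong coupling remains to be measured. We also do not know whether $\inf_\nu\mathcal C(\nu)$ can be approximated with polynomially many MAP calls.

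# Appendix

## A. Comparison of two races

**Proof of Lemma 1.** Put $R=e^{G_w-G_r}=\min_aE_a/(r_aT)$ and $L=\max_aw_a/r_a$. Define
$$D(s)=\sum_a\max(w_a,sr_a).$$
This function is nondecreasing and piecewise linear, with $D(0)=1$ and $D(L)=L$. Away from its kinks,
$$D'(s)=\sum_ar_a\mathbf 1[w_a<sr_a],\qquad D(s)-sD'(s)=\sum_aw_a\mathbf 1[w_a>sr_a].$$

By (2), $R>s$ if and only if $w_y>sr_y$ and $E'_a>(sr_a-w_a)T$ for all $a\ne y$. Given $T$ and a winner with $w_y>sr_y$, this has probability $e^{-T(D(s)-1)}$. Averaging over $y\sim w$ and $T\sim\mathrm{Gamma}(\lambda,1)$ gives
$$\mathbb P(R>s)=(D-sD')\,D^{-\lambda}.$$
In particular, $R\le L$. Next,
$$\frac{d}{ds}\big(s^\lambda D^{1-\lambda}\big)=\lambda s^{\lambda-1}(D-sD')D^{-\lambda}+(s/D)^\lambda D'.$$
Integrate over $[0,L]$, and use $\int_0^LD'\,ds=L-1$ and $1-u\le-\ln u$:
$$\mathbb ER^\lambda=L-\int_0^L(s/D)^\lambda D'\,ds=1+\int_0^L\big(1-(s/D)^\lambda\big)D'\,ds\le1+\lambda\int_0^LD'\ln\frac Ds\,ds.$$
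The last integral equals $\mathrm{KL}(w\|r)$. Indeed, $\int_0^LD'\ln D\,ds=L\ln L-L+1$, while
$$\int_0^LD'\ln s\,ds=\sum_ar_a\int_{w_a/r_a}^L\ln s\,ds=L\ln L-L+1-\mathrm{KL}(w\|r).$$
This proves the first claim, which implies $\langle G_r-G_w\rangle_\lambda\ge-\mathrm{KL}(w\|r)$.

Now take $r_a\propto e^{v_a}$. The left side of (3) is then at least
$$\ln\sum_ae^{v_a}-\mathrm{KL}(w\|r)=\sum_aw_av_a+H(w).\qquad∎$$

## B. Shuffled and correlated perturbations

Since $U$ is a maximum of finitely many shifted sums of independent Gumbels, $\mathbb Ee^{\theta U}<\infty$ exactly when $\theta<1$. For fixed $\pi$, $S(\pi)$ is a sum of $m$ independent copies of $U$. Moreover, $\langle S\rangle^\pi_\theta$ lies between $\min_\pi S$ and $\max_\pi S$. Hence $\mathcal U_m(\alpha)$ is finite for all $\alpha>-1$.

### B.1 Clamping

**Proof of Lemma 4.** A clamped model is again a model, so it suffices to treat $j=1$. Delete the infeasible states of $x_1$, which affect neither side. Put $\lambda=1+\alpha$.

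Let $\gamma'$ collect all copies of the noise of variables $2,\dots,n$, and define
$$V_a^k=\max_{x:\,x_1=a}\Big\{\phi(x)+\sum_{i\ge2}\gamma_i^{\pi_i(k)}(x_i)\Big\},\qquad B_a=\frac1m\Big\langle\sum_kV_a^k\Big\rangle_\lambda^\pi .$$
The numbers $B_a$ depend only on $\gamma'$.

*Step 1: the noise of the first variable.* Fix $\gamma'$, take $w_a\propto e^{B_a}$, and let $F=\sum_kG_w(\gamma_1^k)$. Crucially, $F$ is unchanged by shuffling. Also $\langle F\rangle_\alpha=-mc_\alpha$, and tilting by $e^{-\alpha F}$ gives $(\gamma_1^k)_k$ the law $\tilde P=\mu_{w,\lambda}^{\otimes m}$. The difference $S-F$ is bounded. By (T), then (M) and Fubini's theorem,
$$\big\langle\langle S\rangle^\pi_\lambda\big\rangle^{\gamma_1}_\alpha+mc_\alpha=\big\langle\langle S-F\rangle_\lambda^\pi\big\rangle_\alpha^{\tilde P}\ge\big\langle\langle S-F\rangle_\lambda^\pi\big\rangle_\lambda^{\tilde P}=\big\langle\langle S-F\rangle_\lambda^{\tilde P}\big\rangle_\lambda^\pi .$$
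For fixed $\pi$,
$$S-F=\sum_k\Big[\max_a\{V_a^k+\gamma_1^{\pi_1(k)}(a)\}-G_w\big(\gamma_1^{\pi_1(k)}\big)\Big]$$
is a sum of independent terms under $\tilde P$. Applying (3) to each term yields
$$\langle S-F\rangle_\lambda^{\tilde P}\ge\sum_aw_a\sum_kV_a^k+mH(w).$$
By Hölder's inequality, $\langle\cdot\rangle_\lambda^\pi$ is concave. Since $w$ does not depend on $\pi$, we obtain
$$\big\langle\langle S\rangle^\pi_\lambda\big\rangle^{\gamma_1}_\alpha+mc_\alpha\ge m\sum_aw_aB_a+mH(w)=m\ln\sum_ae^{B_a}.\tag{6}$$

*Step 2: the remaining noise.* Let $r=-m\alpha$, so that $r\le1$. For a positive function $f$ of $\gamma'$, write $\|f\|_r=(\mathbb Ef^r)^{1/r}$, with $\|f\|_0=e^{\mathbb E\ln f}$. Then $\frac1m\langle m\ln f\rangle_\alpha=\ln\|f\|_r$. The reverse Minkowski inequality states that $\|\sum_af_a\|_r\ge\sum_a\|f_a\|_r$ for all $r\le1$. Applying $\frac1m\langle\cdot\rangle_\alpha^{\gamma'}$ to (6) therefore gives
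$$\mathcal U_m(\alpha)\ge(n-1)c_\alpha+\ln\sum_a\|e^{B_a}\|_r=\ln\sum_a\exp\mathcal U_m(\alpha\mid x_1=a).\qquad∎$$

### B.2 Upper bounds on the partition function

**Proof of Theorem 3.** Applying Lemma 4 for $j=1,\dots,n$ gives $e^{\mathcal U_m(\alpha)}\ge\sum_xe^{\phi(x)}=Z$. By (M),
$$\big\langle\langle S\rangle^\pi_{1+\alpha}\big\rangle^\gamma_\alpha\le\big\langle\langle S\rangle^\pi_{\alpha}\big\rangle^\gamma_\alpha=m\langle U\rangle_\alpha ,$$
which is the second inequality.

Suppose it is an equality and $m\ge2$. By (M), $S(\pi)$ is constant in $\pi$ for almost every value of the noise, and by continuity for every value. Exchanging two copies of the noise of variable $i$ shows that
$$U(g_i,g_{-i})-U(g'_i,g_{-i})=U(g_i,g'_{-i})-U(g'_i,g'_{-i})$$
for all $g,g'$. Consequently $U(g)=U(0)+\sum_i[U(g_i,0)-U(0)]$. Take $g_i(a)=-t\,\mathbf 1[a\ne x_i]$ and let $t\to\infty$. Then
$$\phi(x)=U(0)+\sum_i\Big[\max_{x':\,x'_i=x_i}\phi(x')-U(0)\Big],$$
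so $p$ is a product distribution. ∎

### B.3 Correlated perturbations

**Proof of Theorem 5.** Assume $\mathrm{KL}(\nu\|\mu)<\infty$ and induct on $n$, the case $n=0$ being trivial. Let $\nu'$ and $\mu'$ be the marginals of $\gamma'=(\gamma_2,\dots,\gamma_n)$, and let $\mu_1$ be the marginal of $\gamma_1$. For feasible $a$, let $V_a(\gamma')$ be the perturbed MAP value of the model clamped at $x_1=a$. Take $w_a\propto\exp\mathbb E_{\nu'}V_a$.

By (V) and (3) with $\lambda=1$,
$$\mathbb E_\nu[U-G_w(\gamma_1)\mid\gamma']+\mathrm{KL}\big(\nu(\cdot\mid\gamma')\,\|\,\mu_1\big)\ge\sum_aw_aV_a(\gamma')+H(w).$$
Since $w$ is deterministic and $\gamma_1\sim\mu_1$, we have $\mathbb E_\nu G_w(\gamma_1)=0$. Averaging over $\gamma'$ and using the chain rule for relative entropy gives
$$\mathcal C(\nu)\ge\ln\sum_a\exp\big\{\mathbb E_{\nu'}V_a+\mathrm{KL}(\nu'\|\mu')\big\}.$$
By induction, each summand is at least the partition function of the corresponding clamped model. Hence $\mathcal C(\nu)\ge\ln Z$.

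For sharpness, scale a fixed nonzero $\psi$ in (5) towards zero. By (8) and (9) below, a coefficient $b<1$ would give the value $bQ/2+O(n\delta^3)$ at $\nu^*$. This is eventually less than $\ln Z$. ∎

**Details of Example 6.** Write $\gamma_i(x_i)=u_i+\ell_ix_i$. Then $\mathbb Eu_i=0$, the variables $2\ell_i$ are standard logistic, and $U=\sum_iu_i+|\sum_i\ell_i|$. As $\operatorname{var}\ell_i=\pi^2/12$, the central limit theorem gives $\mathcal U(0)\sim\sqrt{\pi n/6}$.

Given all $u_i$ and $|\ell_i|$, the signs of the $\ell_i$ are uniform. Define $\nu$ by drawing them instead uniformly from the set $A$ of sign vectors for which $|\sum_i\ell_i|\le\max_i|\ell_i|$. Since $A=-A$, this is a Gumbel coupling.

Almost surely, exactly half of the sign vectors give a positive sum. By the edge-isoperimetric inequality on the cube, at least $2^{n-1}$ edges leave this half. Each of them has an endpoint in $A$, so $|A|\ge2^{n-1}/n$ and $\mathrm{KL}(\nu\|\mu)\le\ln(2n)$.

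Finally, any $k$ standard logistic variables satisfy
$$\mathbb E\max_{i\le k}|L_i|\le\int_0^\infty\min(1,2ke^{-u})\,du=1+\ln(2k).\tag{7}$$
Hence $\mathbb E_\nu U\le\frac12(1+\ln 2n)$. ∎

## C. Independent perturbations

**Proof of Proposition 7.** (a) Given the noise of all variables but one, $U$ is a constant plus a Gumbel variable. The Efron–Stein inequality therefore gives $\operatorname{var}U\le n\pi^2/6$.

Write $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$. For a positive function of independent inputs, $\operatorname{Ent}f\le\sum_i\mathbb E\operatorname{Ent}_if$, where $\operatorname{Ent}_i$ acts on input $i$ alone (Boucheron et al., 2013, Chapter 4). Let $\Lambda$ and $\Lambda_1$ be the cumulant generating functions of $U$ and of one Gumbel variable. Taking $f=e^{\theta U}$ with $\theta<1$, and dividing by $\mathbb Ef$, gives
$$\theta\Lambda'-\Lambda\le n(\theta\Lambda_1'-\Lambda_1).$$
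Thus $\mathcal U(-\theta)=(\Lambda-n\Lambda_1)/\theta$, which is continuous at $0$, is nonincreasing in $\theta$.

For $0<\beta\le1/2$, (M) gives $\mathcal U(-\beta)\ge\mathcal U(0)+nc_{-\beta}$. The ratio $-c_{-\beta}/\beta=\sum_{j\ge2}\zeta(j)\beta^{j-2}/j$ increases with $\beta$, and equals $2(\ln\pi-c)<1.2$ at $\beta=1/2$. Take $\beta=1/(2\sqrt n)$ and use monotonicity.

(b) Let $b_i=\inf_v\{\mathbb E\max_a(v_a+\xi_i(a))-\ln\sum_ae^{v_a}\}$. Allowing some entries $v_a=-\infty$ does not change this infimum. The hypothesis, applied to product models, gives $\sum_ib_i\ge0$. Conditioning on the other perturbations shows that replacing $\xi_i$ by an independent Gumbel vector lowers the expected MAP value by at least $b_i$. Replacing them one at a time gives $\mathbb EU(\xi)\ge\mathcal U(0)+\sum_ib_i$. ∎

## D. Weak coupling

Put $f_i(a)=\sum_{j<i}\psi_{ij}(a,y_j)$. For $\lambda>0$ and $|s|\le1$, define a law $\nu_{\lambda,s}$ in two stages. First draw $y$ with
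$$\mathbb P(y_i=a\mid y_{<i})=q_i(a)(1+sf_i(a)).$$
Then draw the $\gamma_i$ independently from (2), with $w=q_i$, winner $y_i$ and $T_i\sim\mathrm{Gamma}(\lambda,1)$.

By induction on $i$, we have $\mathbb Ef_i(a)=0$ and $y_i\sim q_i$. Hence $\nu^*=\nu_{1,-1}$ is a Gumbel coupling. Also $\nu_{\lambda,0}=\bigotimes_i\mu_{q_i,\lambda}$, and $\nu_{1,0}=\mu$. Define
$$Y=U-\sum_iG_{q_i}(\gamma_i),\qquad W=Y-\psi(y).$$

**Lemma 10.** *Under $\nu_{\lambda,s}$, we have $W\ge0$, $|Y|\le n\delta$, and*

1. $\mathbb E\psi(y)=sQ+O(n\delta^3)$,
2. $\mathrm{KL}(\nu_{\lambda,s}\|\nu_{\lambda,0})=\mathrm{KL}(\mathrm{Law}(y)\|\bigotimes_iq_i)=s^2\big(Q/2+O(n\delta^3)\big)$,
3. $\mathbb EW=\lambda Q+O(n\delta^3)$.

*The implied constants depend only on an upper bound for $\lambda$.*

*Proof.* Let $\|\cdot\|_i$ be the $L^2(q_i)$ norm. Each pair $(y_j,y_k)$ has a law within a factor $1\pm\delta$ of $q_j\otimes q_k$. Hence, for any index set $I$ not containing $i$,
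$$\mathbb E\Big\|\sum_{j\in I}\psi_{ij}(\cdot,y_j)\Big\|_i^2=\sum_{j\in I}\mathbb E_{q_i\otimes q_j}\psi_{ij}^2+O(\delta^3).\tag{$*$}$$
Indeed, the diagonal terms are exact. Each cross term vanishes under the product law, so it is at most $\delta\|\psi_{ij}\|_\infty\|\psi_{ik}\|_\infty$ in absolute value.

*Part 1.* We have $\psi(y)=\sum_if_i(y_i)$ and $\mathbb E[f_i(y_i)\mid y_{<i}]=s\|f_i\|_i^2$. Apply $(*)$.

*Part 2.* The winners $y$ are a function of $\gamma$, and the law of $\gamma$ given $y$ does not depend on $s$. Both divergences therefore equal
$$\sum_i\mathbb E\sum_aq_i(a)(1+sf_i(a))\ln(1+sf_i(a)).$$
Use $(1+z)\ln(1+z)=z+z^2/2+O(|z|^3)$ for $|z|\le1/2$, and then $(*)$.

*Part 3.* Define the gaps $g_i(a)=G_{q_i}(\gamma_i)-\ln q_i(a)-\gamma_i(a)\ge0$. Then
$$Y=\max_x\Big\{\psi(x)-\sum_ig_i(x_i)\Big\}.$$
Since $g_i(y_i)=0$, we get $\psi(y)\le Y\le\max\psi$. This proves $W\ge0$ and $|Y|\le n\delta$.

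For $a\ne y_i$, (2) gives $g_i(a)=\ln\big(1+E'_{i,a}/(q_i(a)T_i)\big)$. Thus, for any real numbers $u_a$,
$$\mathbb P\big(g_i(a)>u_a\ \ \forall a\ne y_i\mid y\big)=\Big(1+\sum_{a\ne y_i}q_i(a)(e^{u_a}-1)_+\Big)^{-\lambda}.\tag{$**$}$$
Call $i$ *soft* if $g_i(a)\le2\delta$ for some $a\ne y_i$. Given $y$, these events are independent, and each has probability $O(\delta)$.

Let $h_i(a)=\sum_{j\ne i}\psi_{ij}(a,y_j)$ and
$$W_i=\max_a\{h_i(a)-h_i(y_i)-g_i(a)\}.$$
Changing $x_i$ changes either $\psi(x)$ or $h_i(x_i)$ by at most $2\delta$. In the maximizations defining both $Y$ and the $W_i$, we may therefore keep $x_i=y_i$ at every variable that is not soft. The difference between $\psi(x)-\psi(y)$ and $\sum_i[h_i(x_i)-h_i(y_i)]$ involves only pairs in which both variables have changed. Hence
$$\Big|W-\sum_iW_i\Big|\le4\sum_{i<j}\|\psi_{ij}\|_\infty\mathbf 1[i\text{ and }j\text{ are soft}],$$
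and the right side has expectation $O(n\delta^3)$.

We have $0\le W_i\le2\delta$. For $0<u\le2\delta$, $(**)$ gives
$$\mathbb P(W_i>u\mid y)=\lambda\sum_aq_i(a)\big(h_i(a)-h_i(y_i)-u\big)_++O(\delta^2).$$
Integrating in $u$,
$$\mathbb E[W_i\mid y]=\frac\lambda2\sum_aq_i(a)\big(h_i(a)-h_i(y_i)\big)_+^2+O(\delta^3).$$
Changing $y_i$ changes $\sum_k\ln(1+sf_k(y_k))$ by at most $4\delta$. The law of $y_i$ given the other winners is therefore $q_i(1+O(\delta))$. The function $h_i$ does not depend on $y_i$ and has $q_i$-mean zero, so
$$\sum_{a,b}q_i(a)q_i(b)\big(h_i(a)-h_i(b)\big)_+^2=\|h_i\|_i^2.$$
It follows that $\mathbb EW_i=\frac\lambda2\mathbb E\|h_i\|_i^2+O(\delta^3)$. Finally, $(*)$ gives $\sum_i\mathbb E\|h_i\|_i^2=2Q+O(n\delta^3)$. ∎

**Proof of Theorem 8.** We begin with (b). Lemma 10 with $\lambda=1$ and $s=-1$ gives
$$\mathbb E_{\nu^*}U=\mathbb E_{\nu^*}Y=O(n\delta^3),\qquad\mathrm{KL}(\nu^*\|\mu)=Q/2+O(n\delta^3).\tag{8}$$
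We also have $Z=\mathbb E_{\otimes q_i}e^\psi$. Applying (V) with the law of $y$ at $s=1$ gives $\ln Z\ge Q-Q/2-O(n\delta^3)$. Since $\ln Z\le\mathcal C(\nu^*)$, part (b) follows, along with
$$\ln Z=Q/2+O(n\delta^3).\tag{9}$$

(a) Put $\lambda=1+\alpha$. By (T), $\mathcal U(\alpha)=\langle Y\rangle_\alpha$ under $\nu_{\lambda,0}$. At $\alpha=0$, this is $Q+O(n\delta^3)$. For $\alpha=-\beta<0$, apply (V) with $\rho=\nu_{\lambda,\beta}$:
$$\mathcal U(\alpha)\ge(\beta+\lambda)Q-\beta Q/2-O(n\delta^3)=(1-\beta/2)Q-O(n\delta^3).$$
The constants are universal because $\lambda\le1$. Subtracting (9) proves (a) for $\alpha\le0$. Proposition 7(a) extends it to $\alpha>0$.

(c) Now let constants depend on $n,m,\alpha$. Let $X$ and $\Psi$ be the sums of $Y$ and of $\psi(y)$, respectively, over the $m$ shuffled copies. The sum $\sum_{k,i}G_{q_i}(\gamma_i^k)$ is invariant under shuffling. So (T) gives $m\,\mathcal U_m(\alpha)=\langle\langle X\rangle_\lambda^\pi\rangle_\alpha$, with the noise drawn from $\nu_{\lambda,0}^{\otimes m}$. As $|X|\le mn\delta$, Taylor expansion yields
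$$m\,\mathcal U_m(\alpha)=\mathbb EX-\frac\lambda2\,\mathbb E\operatorname{var}_\pi X-\frac\alpha2\operatorname{var}(\mathbb E_\pi X)+O(\delta^3).$$
By Lemma 10, $\mathbb EX=m\lambda Q+O(\delta^3)$ and $\mathbb E|X-\Psi|=O(\delta^2)$. Replacing $X$ by $\Psi$ in the variances therefore costs $O(\delta^3)$.

The variables $\psi_{ij}(y_i^k,y_j^l)$ are centred and pairwise orthogonal, and
$$\mathbb E_\pi\Psi=\frac1m\sum_{i<j}\sum_{k,l}\psi_{ij}(y_i^k,y_j^l).$$
Hence $\operatorname{var}\Psi=mQ$ and $\operatorname{var}(\mathbb E_\pi\Psi)=Q$, so that $\mathbb E\operatorname{var}_\pi\Psi=(m-1)Q$. Substituting,
$$m\,\mathcal U_m(\alpha)=\tfrac12(m\lambda+1)Q+O(\delta^3).$$
Divide by $m$ and subtract (9). ∎

## E. The swap estimator

**Proof of Theorem 9.** Let $S_j$ be the uniform average of $S$ over $s_{j+1},\dots,s_n$. Then $S_j=S_{j-1}+s_j\Delta_j$, where $\Delta_j=\mathbb E[\hat\Delta_j\mid\gamma^1,\gamma^2,s_{<j}]$. Consequently
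$$2\hat{\mathcal U}=S_0+\sum_j\big[s_j(\Delta_j-\hat\Delta_j)-\ln\cosh\hat\Delta_j\big],\qquad\mathbb ES_0=2\,\mathcal U(0).\tag{10}$$
Each term averaged in $\hat\Delta_j$ has absolute value at most $L_j:=\|\gamma_j^1-\gamma_j^2\|_\infty$. By (7),
$$\mathbb E|\Delta_j-\hat\Delta_j|\le\mathbb EL_j/\sqrt K\le(1+\ln2\kappa)/\sqrt K.\tag{11}$$

(a) Equation (10) gives $|2\hat{\mathcal U}-S_0|\le3\sum_jL_j$. The tail bound used in (7) gives $\mathbb EL_j^2=O(\ln^22\kappa)$, and $\operatorname{var}S_0\le2\operatorname{var}U\le n\pi^2/3$. This bounds the standard deviation.

Draw all completions $s'$ in advance, and condition on them and on the noise. The algorithm then samples $s$ from a positive distribution $\rho$, and
$$2\hat{\mathcal U}=S(s)+\ln(2^n\rho(s)).$$
By (4) and Theorem 3, $\mathbb E\hat{\mathcal U}\ge\mathcal U_2(0)\ge\ln Z$.

For $0<\theta\le1$, Jensen's inequality and (M) give
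$$\mathbb E_\rho e^{-2\theta\hat{\mathcal U}}\le\big(\mathbb E_\pi e^{-S}\big)^\theta\le e^{-\theta\langle S\rangle^\pi_{1+\theta}}.$$
The function $\theta c_\theta=\ln\Gamma(1+\theta)+c\theta$ vanishes at $0$ together with its derivative. Its second derivative is at most $\pi^2/6$ for $\theta\ge0$, so $\theta c_\theta\le\pi^2\theta^2/12$. Theorem 3 at $\alpha=\theta$ now yields
$$\mathbb Ee^{-2\theta(\hat{\mathcal U}-\ln Z)}\le e^{2n\theta c_\theta}\le e^{n\pi^2\theta^2/6}.$$
The tail bound follows from Markov's inequality for $N$ independent runs, with $\theta=6\varepsilon/(n\pi^2)$.

(b) Since $\ln\cosh$ is nonnegative and 1-Lipschitz, (10) implies
$$2\hat{\mathcal U}\le S_0+2\sum_j|\Delta_j-\hat\Delta_j|-\sum_{j<n,\ j\text{ odd}}\big(\ln\cosh\hat\Delta_j+\ln\cosh\Delta_{j+1}\big).\tag{12}$$
Fix an odd $j<n$ with $\eta_j>0$, and let $a,a',b,b',z$ attain $\eta_j$. Variables $j$ and $j+1$ must be adjacent. Together with their neighbours, they form a set $\mathcal N$ of size at most $2d$.

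Say that a noise vector $g$ *forces* state $e$ if $g(e)\ge g(e')+\omega$ for all $e'\ne e$. Some maximizer of the perturbed model takes all forced states. By the Gumbel trick, a given state is forced with probability at least $(\kappa e^\omega)^{-1}$.

Let $\mathcal G$ be the event that $\gamma_j^1,\gamma_j^2,\gamma_{j+1}^1,\gamma_{j+1}^2$ force $a,a',b,b'$ respectively, and that both copies force $z_l$ at every other $l\in\mathcal N$. Then $\mathbb P(\mathcal G)\ge(\kappa e^\omega)^{-4d}$.

On $\mathcal G$, the maximization over variables outside $\mathcal N$ does not depend on $(s_j,s_{j+1})$. Neither does the total noise collected in the two copies by the variables in $\mathcal N$. Hence, whatever the other signs are,
$$\tfrac14\sum_{s_j,s_{j+1}}s_js_{j+1}S(s)=\tfrac12\big[\phi(a,b,z)+\phi(a',b',z)-\phi(a,b',z)-\phi(a',b,z)\big].$$
The two values of $\Delta_{j+1}$ corresponding to $s_j=\pm1$ therefore differ by $2\eta_j$. At least one of them has absolute value at least $\eta_j$.

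Condition on a value of the noise in $\mathcal G$, and on the run up to and including $\hat\Delta_j$. There are two cases.

- If $|\hat\Delta_j|\ge1/2$, then $\ln\cosh\hat\Delta_j>1/10$.
- Otherwise, each value of $s_j$ has probability at least $1/(1+e)$. The conditional mean of $\ln\cosh\Delta_{j+1}$ is then at least
$$\frac{\ln\cosh\eta_j}{1+e}\ge\frac{\ln\cosh1}{1+e}\min(1,\eta_j^2)\ge\frac1{10}\min(1,\eta_j^2).$$

Thus the $j$-th term of the last sum in (12) has expectation at least $\frac1{10}(\kappa e^\omega)^{-4d}\min(1,\eta_j^2)$. Take expectations in (12), apply (11), and divide by two. ∎
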